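# It takes about $\sqrt d$ evaluations to approximate the manifold dimension from a score with constant error per direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stanczuk, Batzolis, Deveney and Schönlieb estimate the dimension $k$ of a data manifold in $\mathbb R^d$ from $4d$ evaluations of a diffusion model around one data point. They observe that their method tolerates a constant relative error in the score. In this work we determine how far the number of evaluations can be reduced while keeping this tolerance.

We assume only that, around the chosen point, the normalised score has root-mean-square error at most a fixed $r\in(0,1/2)$ in every direction. In the worst case, non-adaptive methods then need $\Theta(d)$ evaluations, even to tell a curve from a surface. Adaptive methods can do better: $\sqrt d\,(\log d)^{O(1)}$ evaluations give $k$ up to a constant factor, and $\sqrt d\,(k\log d)^{O(1)}$ give it exactly. We prove that the square root is optimal. With $c\sqrt{d/\log d}$ evaluations, no method can tell dimension $1$ from dimension $\lfloor d^{1/5}\rfloor$. Constants and exponents depend on $r$.

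## 1 Introduction

Near a data manifold, the score of a slightly noised distribution points in the normal directions. Stanczuk et al. [1] turned this fact into an estimator. They evaluate a trained score network at $K=4d$ noisy copies of a data point and count the small singular values of the resulting matrix. For images, this means thousands of network evaluations per point.

In return, the method is robust. In an experiment in [1], the spectrum still drops at the right place when the score is corrupted by isotropic noise of almost half its own norm. Errors of this size can shift trace-based estimators by a constant fraction of $d$.

In this work we ask whether such robustness really requires order $d$ evaluations. We assume a fixed root-mean-square error $r\in(0,1/2)$ per direction around one data point, and allow only evaluations of the network. The worst-case costs are as follows.

| Task | Sufficient | Necessary |
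|---|---|---|
| Find $k$, non-adaptively | $O(d)$ | $\Omega(d)$ |
| Approximate $k$ within a constant factor depending on $r$ | $\sqrt d\,(\log d)^{O(1)}$ | $\Omega(\sqrt{d/\log d})$ |
| Find $k$, for $k\le d^{0.9}$ | $\sqrt d\,(k\log d)^{O(1)}$ | $\Omega(\sqrt{kd}/\log d)$ |

So the budget of [1] has the optimal order among methods that choose their points in advance. Feeding the outputs of the network back into it gives a nearly quadratic saving, and no more.

## 2 Related Work

Martinez, Tang and Lin [2] prove consistency of a score-spectrum estimator on stratified spaces. Other estimators use the divergence of the score [3] or the denoising loss [4]. Both add up errors over all $d$ directions. Osada [5] avoids this by applying a spectral filter to the score Jacobian, with few random probes. We also use a filter and probes. However, mean-square accuracy says nothing about the Jacobian at a point, so we must obtain our matrix products in another way. We know of no earlier guarantee with $o(d)$ evaluations under our hypothesis.

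With exact matrix–vector products, $k+1$ queries find the rank of a projection. Lower bounds for rank estimation in that model appear in [6, 7], and our proof uses the two-dimensional splitting of a random projection that also appears in [7]. For a spiked random matrix, Simchowitz, El Alaoui and Recht [8] prove that finding the top $k$ eigenvectors takes order $k\log d$ products. For fixed $k$, these bounds grow at most logarithmically in $d$.

Order $\sqrt d$ is also, up to logarithms, the query complexity of diffusion *sampling* [9, 10]. That task and its accuracy regime differ from ours. We share with those lower bounds the use of random codebooks and of scores that are wrong on atypical inputs.

Several other ideas are borrowed. Our algorithm combines self-correction of linear maps [11] with the noisy power method [12]. Its analysis uses the second-moment method for Gaussian mixtures [13] and a martingale inequality from [14]. The lower bound uses a rotation argument as in [15], and watermarks in the spirit of fingerprinting attacks [16].

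## 3 Background: Score accuracy at a data point

Let $p_\sigma$ be the data distribution convolved with $\mathcal N(0,\sigma^2I)$, and let $s_\theta(\cdot,\sigma)$ approximate $\nabla\log p_\sigma$. Fix a data point $x_0$ and put
$$f(z)=z+\sigma\,s_\theta(x_0+\sigma z,\sigma).$$
Evaluating $f$ is equivalent to evaluating the network. We write $\gamma=\mathcal N(0,I_d)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Definition 3.1.** A measurable $f:\mathbb R^d\to\mathbb R^d$ is *$(k,r)$-accurate* if some orthogonal projection $P$ of rank $k\ge1$ satisfies
$$\mathbb E_{z\sim\gamma}\langle v,f(z)-Pz\rangle^2\le r^2\qquad\text{for every unit vector }v.$$

The link with manifolds is the following standard variant of the theorem in [1]. We prove it in Appendix A.

**Proposition 3.2.** *Suppose the data have a positive continuous density on a compact smooth submanifold without boundary. Let $P$ project onto its tangent space at $x_0$. Then $z+\sigma\nabla\log p_\sigma(x_0+\sigma z)\to Pz$ in $L^2(\gamma)$ as $\sigma\to0$.*

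Thus $r$ covers both kinds of error discussed in [1]: that of the network, and a geometric error that vanishes with $\sigma$.

For a $(k,r)$-accurate $f$, consider the map $v\mapsto\langle v,\sigma s_\theta\rangle\in L^2(\gamma)$. Its singular values form the population version of the spectrum in [1]. By Weyl's inequality, $k$ of them lie in $[0,r]$ and the others lie in $[1-r,1+r]$. The two groups are separated when $r<1/2$. This condition cannot be relaxed, since $f(z)=z/2$ is $(k,1/2)$-accurate for every $k$.

Traces behave differently. For the accurate map $f(z)=Pz+r(I-P)z$, the divergence is $k+r(d-k)$ and the denoising loss $\mathbb E|f|^2$ is $k+r^2(d-k)$.

An *algorithm* knows $d$ and $r$, may use randomness and unlimited computation, and evaluates $f$ at any points it chooses. It works in *rounds*, and each point may depend on the answers from earlier rounds. A non-adaptive algorithm has one round.

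Throughout, $r$ is fixed and $d$ is large. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $r$, except in Appendix A.

## 4 Proposed Method for Estimation with Few Evaluations

The matrix $A=\mathbb E[f(z)z^\top]$ is within $r$ of $P$, so a power iteration with $A$ would isolate the tangent directions. The difficulty is that the iterates are built from outputs of the network. At such inputs the network may be arbitrarily wrong. We therefore keep each iterate small and hide it in fresh Gaussian noise.

The method has an integer parameter $\ell\ge\log d$. For a large constant $C_0$, set
$$\Lambda=\ell^{C_0},\qquad L=\Big\lceil\frac{10\log d}{\log \ell}\Big\rceil,\qquad \rho^2=\frac{\Lambda^{-17}}{\sqrt d},\qquad n=\lceil\Lambda^{40}\sqrt d\rceil .$$
Every answer of norm above $\ell\sqrt d$ is replaced by zero. We need two further ingredients.

**A filter.** Fix $r_1\in(r,1/2)$. Let $h(\zeta)=\sum_j h_j\zeta^j$ be a real polynomial of degree $O(\log\ell)$ that is within $\ell^{-3}$ of $0$ on $|\zeta|\le r_1$ and within $\ell^{-3}$ of $1$ on $|\zeta-1|\le r_1$. It exists by the Bernstein–Walsh theorem [17]: a function holomorphic near a compact set with connected complement has polynomial approximations there with geometrically decaying error.

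**A randomised derivative.** Let $(\tau,\omega)$ be a random pair with
$$|\tau|\le1,\qquad|\omega|\le\ell,\qquad\mathbb E[\omega\tau^m]=\mathbf 1_{m=1}\quad(0\le m\le \ell).$$
It exists by the Hahn–Banach theorem and Bernstein's inequality $|\varphi'(0)|\le\ell\max_{[-1,1]}|\varphi|$ for polynomials of degree at most $\ell$.

> **Algorithm 1.** Estimate the dimension at $x_0$.
>
> $\mathrm{Mult}(w)$: return $\frac1n\sum_{i=1}^n\omega_i f(\tau_iw+z_i)$, with fresh independent $(\tau_i,\omega_i)$ and $z_i\sim\gamma$.
>
> $\mathrm{Run}(g,t)$: start from $w=\rho g$ and perform $L$ stages. In each stage, set $v_0=w$, compute $v_j=\mathrm{Mult}(v_{j-1})$ for $1\le j\le\deg h$, and replace $w$ by $\sum_jh_jv_j$. After each of the first $t$ stages, multiply $w$ by $\ell$. Return $w$.
>
> 1. Draw independent uniform probes $g_1,\dots,g_\ell\in\{\pm1\}^d$.
> 2. For every $a\le\ell$ and $0\le t\le L$, call $\mathrm{Run}(g_a,t)$ twice, obtaining $u_{a,t}$ and $\tilde u_{a,t}$. All calls proceed in parallel.
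> 3. Let $C_t$ be the matrix with entries $\langle u_{a,t},\tilde u_{b,t}\rangle$. Take the first $t$ with $\operatorname{tr}C_t/\ell\ge\Lambda^{-10}$, and put $\hat C=C_t/(\rho^2\ell^{2t+1})$. If there is no such $t$, put $\hat C=0$.
> 4. Output $\hat k=\operatorname{tr}\hat C$.

For an approximation, we take $\ell=\lceil\log d\rceil$. For the exact dimension, we repeat the algorithm with $\ell=\lceil(1+\hat k)^2\log d\rceil$ and count the singular values of $\hat C$ above $1/2$. If this second choice makes $\Lambda>d^{1/100}$, we use the one-round method of Theorem 5.1(c) instead.

## 5 Theoretical Analysis

We first explain informally where $\sqrt d$ comes from. If $w\sim\mathcal N(0,\rho^2I)$, the $\chi^2$-divergence of $w+z$ from $\gamma$ is $(1-\rho^4)^{-d/2}-1$. So an iterate stays hidden when its variance per direction is below $d^{-1/2}$. An average of $n$ answers carries noise of variance about $1/n$ per direction, and this average is the next iterate. The iteration can therefore continue when $n\gtrsim\sqrt d$.

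**Theorem 5.1 (upper bounds).** *Fix $r<1/2$. Each of the following holds with probability $1-o(1)$ as $d\to\infty$, uniformly over $k$ and over $(k,r)$-accurate $f$.*

*(a) Algorithm 1 uses $\sqrt d\,(\log d)^{O(1)}$ evaluations in $O(\log d)$ rounds, and*
$$(1-o(1))\,k\le\hat k\le\frac{1+o(1)}{(1-2r)^2}\,k .$$

*(b) Its exact version uses $\sqrt d\,(k\log d)^{O(1)}$ evaluations in $O(\log d)$ rounds and returns $k$.*

*(c) There is an algorithm that uses $O(d)$ evaluations in one round and returns $k$.*

The next theorem shows that the obstacle described above affects every algorithm. An algorithm *distinguishes $k$ from $k'$* if it returns the correct dimension with probability at least $2/3$ on every $(k,r)$-accurate and every $(k',r)$-accurate input.

**Theorem 5.2 (lower bounds).** *For every $r\in(0,1/2)$ there is $c>0$ such that the following hold for all large $d$.*

*(a) For $2\le k'\le d^{1/5}$, distinguishing $1$ from $k'$ takes more than $c\sqrt{d/\log d}$ evaluations.*

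*(b) For $1\le k\le d^{0.9}$, distinguishing $k$ from $k+1$ takes more than $c\sqrt{kd}/\log d$ evaluations.*

*(c) Distinguishing $1$ from $2$ in $R\ge1$ rounds takes more than $c^Rd$ evaluations.*

The proofs are in Appendices B and C. Combining the two theorems gives the following.

**Corollary 5.3.** *For fixed $r\in(0,1/2)$, the worst-case cost of approximating $k$ within the factor of Theorem 5.1(a) is $\sqrt d$, up to powers of $\log d$. The non-adaptive cost of finding $k$ is $\Theta(d)$. To find a bounded $k$ with at most $d^{0.99}$ evaluations, $\Theta(\log d)$ rounds are necessary and sufficient.*

The lower bounds already hold for the embedded spheres used in the experiments of [1]. Take a hard map $f$ with error $r/2$, and a unit $k$-sphere through $x_0$ that is tangent to the range of $P$. Define $s_\theta(x_0+\sigma z,\sigma)=(f(z)-z)/\sigma$. By Proposition 3.2, for all small $\sigma$ this network has normalised error at most $r$ per direction against the true score around $x_0$. Access to all these noise levels adds no information. Neither do derivatives, because our hard maps are piecewise constant.

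The hard network adds a hidden watermark to each answer, and it stops cooperating when an input correlates with a watermark. Gaussian inputs almost never do. An algorithm can therefore reuse each answer only with a coefficient of order $\sqrt{\log d/d}$. With far fewer than $\sqrt d$ answers, this feedback is too weak to sustain a power iteration.

## 6 Limitations

Our results count evaluations in the worst case. The powers of $\log d$ in Algorithm 1 are large and grow as $r\to1/2$. We report no experiments and claim no practical speed-up at current image sizes.

The accuracy assumption is local, like the estimator of [1]. The hard networks are shown to be accurate around $x_0$, and the algorithm receives no other data points. They are neither smooth nor gradient fields. Stronger assumptions on the network may allow faster methods.

For exact recovery we show that a polynomial dependence on $k$ is necessary and sufficient, but we do not determine its exponent.

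## 7 Conclusions and further directions

Under constant error per direction, the linear budget of [1] is optimal for non-adaptive methods. Adaptivity reduces the cost of approximating the dimension to about $\sqrt d$, and it cannot reduce it further. Two questions remain open. The first is whether $\sqrt{kd}$ evaluations, up to logarithms, suffice for exact recovery. The second is whether the barrier persists for networks with a bounded Lipschitz constant.

## Appendix A. Proof of Proposition 3.2

Let $\mu_\sigma$ be $\sigma^{-k}$ times the image of the data distribution under $x\mapsto(x-x_0)/\sigma$. The function in question is
$$f_\sigma(z)=\frac{\int u\,e^{-|u-z|^2/2}\,d\mu_\sigma(u)}{\int e^{-|u-z|^2/2}\,d\mu_\sigma(u)}.$$
As $\sigma\to0$, $\mu_\sigma$ converges vaguely to a positive multiple of Lebesgue measure on the tangent space. Uniformly for small $\sigma$, every ball of radius $a$ has mass at most $Ca^k$, and the unit ball at the origin has mass at least $1/C$. Hence $f_\sigma(z)\to Pz$ for each $z$. By Jensen's inequality,
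$$|f_\sigma(z)-z|^2\le4\log\frac{\int e^{-|u-z|^2/4}\,d\mu_\sigma}{\int e^{-|u-z|^2/2}\,d\mu_\sigma}\le C'(1+|z|^2).$$
Dominated convergence finishes the proof. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 The linear part of the network

Until the proof of part (c), $f$ denotes the truncated map, and we assume $\ell^{10}\le\Lambda\le d^{1/100}$. Then $|f|\le\ell\sqrt d$ and $\mathbb E_\gamma ff^\top\preceq4I$. Truncation affects a set of measure at most $4/\ell^2$. So, by Hölder's inequality, $A=\mathbb E[f(z)z^\top]$ satisfies $\|A-P\|\le r+O(\ell^{-1/2})$.

Define the spectral projection
$$\Pi=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}(\zeta-A)^{-1}d\zeta .$$
It commutes with $A$, and $\|\Pi\|\le(1+o(1))/(1-2r)$. It has rank $k$, by continuity along the segment from $P$ to $A$. Since it is the identity on its range, its nonzero singular values are at least $1$. Let $Q$ be the orthogonal projection onto this range.

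Put $H=h(A)$ and $\Delta=H-\Pi$. The resolvent of $A$ is bounded on the two circles of radius $r_1$, so $\|\Delta\|\le\ell^{-2}$. Moreover,
$$H^j\Pi=(I+\Delta)^j\Pi,\qquad H^j(I-\Pi)=\Delta^j(I-\Pi).\tag{1}$$
Since $L=O(\ell)$, the matrix $\tilde\Pi=H^L\Pi$ has rank $k$, and its nonzero singular values lie in
$$\big[\,1-o(1),\ (1+o(1))/(1-2r)\,\big].\tag{2}$$

### B.2 Preliminary lemmas

A random vector $w$ is *spread on an event* $\mathcal G$ if, for an independent copy $(w',\mathcal G')$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,e^{\Lambda|\langle w,w'\rangle|}\big]\le10 .$$
The first lemma shows that $\mathrm{Mult}$ works on spread vectors.

**Lemma B.1.** *Let $w$ be spread on $\mathcal G$, and let $(\tau,\omega,z)$ be a fresh sample. Put $X=\omega f(\tau w+z)$, $b=\mathbb E[X\mid w]-Aw$ and $\Sigma=\mathbb E[XX^\top\mid w]$. Then*
$$\mathbb E\,\mathbf 1_{\mathcal G}|b|\le d^{-200},\qquad \mathbb E\,\mathbf 1_{\mathcal G}\Sigma\preceq\Lambda I,\qquad \mathbb E\,\mathbf 1_{\mathcal G}\|\Sigma\|_F\le\Lambda\sqrt d .$$

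*Proof.* The Hermite expansion gives $\mathbb E_zf(w+z)=\sum_mF_m(w)$, where $F_m(w)=\hat f_m\,w^{\otimes m}/\sqrt{m!}$. Here $F_1(w)=Aw$ and $\sum_m\|\hat f_m\|_F^2\le4d$.

The matrix $\mathbb E[\mathbf 1_{\mathcal G}\,w^{\otimes m}(w^{\otimes m})^\top]$ has squared Frobenius norm $\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\langle w,w'\rangle^{2m}]\le10\,(2m)!\,\Lambda^{-2m}$. Since $\sqrt{(2m)!}\le2^mm!$, we get
$$\mathbb E\,\mathbf 1_{\mathcal G}|F_m(w)|^2\le13d\,(2/\Lambda)^m .$$
By the choice of $(\tau,\omega)$, we have $|b|\le\ell\sum_{m>\ell}|F_m(w)|$. The first bound follows because $\ell\ge\log d$ and $\Lambda\to\infty$.

Now fix $\tau_1,\tau_2\in[-1,1]$. Let $\phi$ be the density, with respect to $\gamma\otimes\gamma$, of the law of $(y_1,y_2)=(\tau_1w+z_1,\tau_2w+z_2)$ restricted to $\mathcal G$. With $\ell$ independent copies $(w_a,\mathcal G_a)$,
$$\int\phi^\ell=\mathbb E\Big[\prod_a\mathbf 1_{\mathcal G_a}\exp\Big((\tau_1^2+\tau_2^2)\sum_{a<a'}\langle w_a,w_{a'}\rangle\Big)\Big]\le10,$$
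by Hölder's inequality and $\ell(\ell-1)\le\Lambda$. Suppose $0\le\psi\le d^6$ and $\int\psi\le s$, where $s\ge1$. Hölder's inequality gives $\int\phi\psi\le(10d^6)^{1/\ell}s\lesssim s$.

Apply this to $\psi=\langle v,f(y_1)\rangle^2$ for unit $v$, with $s=4$. Then apply it to $\psi=\langle f(y_1),f(y_2)\rangle^2$, with $s=16d$. We obtain $\mathbb E\mathbf 1_{\mathcal G}\Sigma\preceq O(\ell^2)I$ and $\mathbb E\mathbf 1_{\mathcal G}\|\Sigma\|_F^2\lesssim\ell^4d$. ∎

The second lemma will show that the iterates remain spread. Let $w=\sum_iD_i$ be a finite sum of bounded martingale differences. We call
$$S=\sum_iD_iD_i^\top\qquad\text{and}\qquad\bar S=\sum_i\mathbb E[D_iD_i^\top\mid\mathcal F_{i-1}]$$
its *variations*.

**Lemma B.2.** *Let $(w,\mathcal G)$ and $(w',\mathcal G')$ be such sums and events, from independent experiments. Suppose $\|S\|,\|\bar S\|_F\le\delta$ on $\mathcal G$, and likewise for $w'$ on $\mathcal G'$. Then*
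$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,e^{|\langle w,w'\rangle|/(20\delta)}\big]\le4.$$

*Proof.* Rescale so that $\delta=1/20$, and put $U=S+\bar S$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $\mathbb E\exp(\langle a,w\rangle-\frac12a^\top Ua)\le1$ for every fixed $a$. Apply this to $2a$. By Cauchy–Schwarz,
$$\mathbb E\,\mathbf 1_{\mathcal G}e^{\langle a,w\rangle}\le\big(\mathbb E\,\mathbf 1_{\mathcal G}e^{2a^\top Ua}\big)^{1/2}.\tag{3}$$

Next fix $0\preceq\Theta\preceq20I$ and put $x_i=\min(D_i^\top\Theta D_i,1)$. Since $e^{2x}\le1+7x$ on $[0,1]$, we have $\mathbb E\exp(2\sum x_i-7\operatorname{tr}\Theta\bar S)\le1$. On $\mathcal G$ we have $\sum x_i=\operatorname{tr}\Theta S$. So Cauchy–Schwarz gives
$$\mathbb E\,\mathbf 1_{\mathcal G}e^{\operatorname{tr}\Theta U}\le\big(\mathbb E\,\mathbf 1_{\mathcal G}e^{9\operatorname{tr}\Theta\bar S}\big)^{1/2}.\tag{4}$$

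Write $\mathbb E_*$ for the expectation restricted to $\mathcal G\cap\mathcal G'$, and let $\xi\sim\gamma$ be independent. Apply (3) in each experiment in turn:
$$\mathbb E_*e^{\pm\langle w,w'\rangle}\le\big(\mathbb E_*e^{2w'^\top Uw'}\big)^{1/2}=\big(\mathbb E_*e^{2\langle U^{1/2}\xi,w'\rangle}\big)^{1/2}\le\big(\mathbb E_*e^{8\xi^\top U^{1/2}U'U^{1/2}\xi}\big)^{1/4}.$$
Here $8\|U\|\|U'\|\le1/4$, and $(1-2s)^{-1/2}\le e^{2s}$ on $[0,1/4]$. Integrate out $\xi$, and then apply (4) in each experiment in turn:
$$\mathbb E_*e^{\pm\langle w,w'\rangle}\le\big(\mathbb E_*e^{16\operatorname{tr}UU'}\big)^{1/4}\le\big(\mathbb E_*e^{144\operatorname{tr}\bar SU'}\big)^{1/8}\le\big(\mathbb E_*e^{1296\operatorname{tr}\bar S\bar S'}\big)^{1/16}.$$
Since $\operatorname{tr}\bar S\bar S'\le1/400$, this is at most $2$. ∎

### B.3 Analysis of a run

Put $\kappa_t=\rho^2\ell^{2t}k$. Call $t$ *admissible* if $t=0$ or $\kappa_t\le\Lambda^{-9}$.

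**Lemma B.3.** *Let $t$ be admissible. Let $u=\mathrm{Run}(g,t)$ and $\tilde u=\mathrm{Run}(\tilde g,t)$ use independent samples, where the uniform probes $g,\tilde g$ are equal or independent. With probability $1-O(\Lambda^{-3})$,*
$$\langle u,\tilde u\rangle=\rho^2\ell^{2t}\langle\tilde\Pi g,\tilde\Pi\tilde g\rangle+O(\Lambda^{-2}\kappa_t+\Lambda^{-12}).$$

*Proof.* A run makes $J=L\deg h=O(\log d)$ calls to $\mathrm{Mult}$. Let $w_1,\dots,w_J$ be their arguments, and let $w_{J+1}=u$. Write
$$\mathrm{Mult}(w_i)=Aw_i+b_i+\eta_i,$$
where $\eta_i$ is a sum of $n$ conditionally independent centred terms. Denote its variations by $S_i$ and $\bar S_i$. By linearity,
$$w_j=\rho B_{j0}\,g+\sum_{1\le i<j}B_{ji}(\eta_i+b_i),$$
where the $B_{ji}$ are deterministic polynomials in $A$ and $B_{J+1,0}=\ell^tH^L$.

Each $B_{ji}$ is the product of at most two factors from incomplete stages and a factor $\ell^{t'}H^{t''}$, with $t'\le\min(t,t''+1)$ and $t''\le L$. Cauchy's estimate on $|\zeta|\le r_1$ gives $|h_j|\le\ell^{O(1)}$, so the incomplete stages have norm $\ell^{O(1)}$. Now use (1) and $I-Q=(I-Q)(I-\Pi)$. For $C_0$ large,
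$$J<\Lambda,\qquad\|B_{ji}\|\le\Lambda\ell^t,\qquad\|QB_{ji}\|_F\le\Lambda\ell^t\sqrt k,\qquad\|(I-Q)B_{ji}\|\le\Lambda .$$

*Good events.* Let $\mathcal E_0$ be the event that $|\rho QB_{j0}g|\le\Lambda^3\sqrt{\kappa_t}$ for all $j$. By Markov's inequality it fails with probability $O(\Lambda^{-3})$. For $i\ge1$, let $\mathcal E_i$ be the event
$$|b_i|\le d^{-100},\qquad\|S_i\|,\|\bar S_i\|_F\le\Lambda^{-18},\qquad|QB_{ji}\eta_i|\le\Lambda^{-6}\sqrt{\kappa_t}\ \text{ for all }j>i.$$
Put $\mathcal G_j=\bigcap_{i<j}\mathcal E_i$. Since $\ell^L\le d^{11}$, the terms $b_i$ contribute at most $d^{-80}$ to $w_j$ on $\mathcal G_j$.

*The vector $w_j$ is spread on $\mathcal G_j$.* Suppose first that $t\ge1$, and put
$$m_j=(I-Q)\Big(\rho B_{j0}g+\sum_{1\le i<j}B_{ji}\eta_i\Big).$$
This is a martingale sum if we reveal the coordinates of $g$, and then the samples, one at a time. It always has norm at most $d$. On $\mathcal G_j$, it satisfies the hypothesis of Lemma B.2 with
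$$\delta=\Lambda^2\big(\rho^2\sqrt d+\Lambda\cdot\Lambda^{-18}\big)=2\Lambda^{-15}.$$
On the same event, $|Qw_j|\le2\Lambda^3\sqrt{\kappa_t}+d^{-80}\le\Lambda^{-1}$. So on $\mathcal G_j\cap\mathcal G_j'$ we have $\Lambda|\langle w_j,w_j'\rangle|\le\Lambda|\langle m_j,m_j'\rangle|+o(1)$, and Lemma B.2 proves the claim. If $t=0$, then $\|B_{ji}\|\le\Lambda$, and the same argument works with $Q$ replaced by $0$.

*The good events are likely.* We can now apply Lemma B.1 to $w_j$. Since $\bar S_j\preceq\Sigma/n$ and $n\rho^2\ge\Lambda^{23}$,
$$\mathbb E\,\mathbf 1_{\mathcal G_j}\|\bar S_j\|_F\le\Lambda^{-39},\qquad\mathbb E\,\mathbf 1_{\mathcal G_j}|QB_{j'j}\eta_j|^2\le\frac{\Lambda^3\ell^{2t}k}{n}\le\Lambda^{-20}\kappa_t\quad(j'>j).$$
For independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $s$, the matrix Chernoff bound [18, Theorem 5.1.1] gives $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+s\log d$. Apply it conditionally on the past, with $s=4\ell^4d/n^2$. This yields $\mathbb E\mathbf 1_{\mathcal G_j}\|S_j\|\le3\Lambda^{-39}$.

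Markov's inequality now gives $\mathbb P(\mathcal G_j\setminus\mathcal E_j)=O(\Lambda^{-7})$. Hence $\mathcal G_{J+1}$ has probability $1-O(\Lambda^{-3})$.

*The output.* By (1), $\|\ell^tH^L(I-\Pi)\|\lesssim\ell^{-L}\le d^{-10}$. So on $\mathcal G_{J+1}$,
$$Qu=\rho\ell^t\tilde\Pi g+O(\Lambda^{-5}\sqrt{\kappa_t}),\qquad(I-Q)u=\sum_{i\ge1}(I-Q)B_{J+1,i}\,\eta_i+O(d^{-9}),$$
and $|Qu|\lesssim\Lambda^3\sqrt{\kappa_t}$. The same holds for $\tilde u$. The first formula gives the main term of the lemma, with error $O(\Lambda^{-2}\kappa_t)$.

Given the probes, the two sums in the second formula are independent martingale sums of norm at most $d$. Lemma B.2 applies to them with $\delta=2\Lambda^{-15}$. So the probability that both runs are good and the inner product of these sums exceeds $\Lambda^{-12}$ in absolute value is at most $4e^{-\Lambda}$. ∎

### B.4 Proof of the theorem

**(a)** By a union bound, with probability $1-o(1)$ the conclusion of Lemma B.3 holds for all entries of $C_t$ and all admissible $t$. By Chebyshev's inequality, $\frac1\ell\sum_a|\tilde\Pi g_a|^2=(1+o(1))\|\tilde\Pi\|_F^2$ with probability $1-o(1)$. Thus, for admissible $t$,
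$$\operatorname{tr}C_t/\ell=(1+o(1))\,\rho^2\ell^{2t}\|\tilde\Pi\|_F^2+O(\Lambda^{-12}).$$

Let $t_1$ be the first $t$ with $\kappa_t\ge2\Lambda^{-10}$. It is at most $L$, because $\ell^{L}\ge d^{10}$. Every $t\le t_1$ is admissible, because $2\ell^2\le\Lambda$. By (2), $t_1$ passes the test in Step 3.

So the selected $t$ is admissible, and at that $t$ the error $O(\Lambda^{-12})$ is negligible. Hence $\hat k=(1+o(1))\|\tilde\Pi\|_F^2$, and (2) gives the stated bounds. The algorithm uses $2\ell(L+1)Jn=\sqrt d\,\ell^{O(1)}$ evaluations in $J$ rounds.

**(b)** By (a), the second value of $\ell$ is of order $k^2\log d$. If $\Lambda>d^{1/100}$, then $d\le(k\log d)^{O(1)}$ and part (c) suffices.

Otherwise, the selected $t$ has $\kappa_t\gtrsim\Lambda^{-10}$. By Lemma B.3, $\hat C$ is then within $O(k\Lambda^{-2})=o(1)$, in operator norm, of the matrix with entries $\frac1\ell\langle\tilde\Pi g_a,\tilde\Pi g_b\rangle$. This matrix has rank at most $k$.

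Compress $\frac1\ell\sum_ag_ag_a^\top$ to the row space of $\tilde\Pi$. Its expected squared Frobenius distance from the identity is at most $3k^2/\ell=o(1)$. So by (2), with probability $1-o(1)$, $\hat C$ has $k$ singular values of size at least $1-o(1)$, and the rest are $o(1)$.

**(c)** Here $f$ is not truncated. Let $\chi_a$ clip a number to $[-a,a]$. For unit vectors $u,v$ and independent $z_i\sim\gamma$, put
$$\Phi(u,v)=\frac1K\sum_{i\le K}\chi_a(\langle u,z_i\rangle)\,\chi_{a^2}(\langle v,f(z_i)\rangle).$$
Since $\mathbb E\langle v,f\rangle^2\le4$, clipping changes the mean by $O(1/a)$. So $|\mathbb E\Phi(u,v)-v^\top Pu|\le r+O(1/a)$.

The two classes of linear functions involved have Rademacher complexity at most $2\sqrt{d/K}$. By symmetrisation and contraction, using $4xy=(x+y)^2-(x-y)^2$, we get $\mathbb E\sup_{u,v}|\Phi-\mathbb E\Phi|\lesssim a^2\sqrt{d/K}$. Take $a$, and then $K/d$, to be large constants. By the bounded differences inequality, with probability $1-o(1)$,
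$$|\Phi(u,v)-v^\top Pu|\le r_1\quad\text{for all unit }u,v.$$
Output the rank of any orthogonal projection with this property. Two such projections are within $2r_1<1$ of each other, so they have the same rank. ∎

## Appendix C. Proof of Theorem 5.2

The notation here is independent of Section 4 and Appendix B. We use the following fact [19, Corollary 5.35]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$.

### C.1 The hard networks

Put $\alpha=r/10$ and $n=\lfloor d/2\rfloor$. Draw the following objects.

- A uniform $n$-dimensional subspace $V\subset\mathbb R^d$.
- The projection $P$ onto a uniform $k$-dimensional subspace of $V$.
- A linear map $W:\mathbb R^d\to V$ with independent $\mathcal N(0,1/d)$ entries.
- Independent vectors $c_1,\dots,c_{d^3}\sim\gamma$. Write $c_j=g_j+\theta_j$, with $g_j\in V$ and *watermark* $\theta_j\in V^\perp$.
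- An independent uniform label $j(y)\in\{1,\dots,d^3\}$ for each point $y$ of the grid $(\alpha/\sqrt d)\mathbb Z^d$.

Call $y$ *accepted* if $|y|\le2\sqrt d$ and $|\langle y,\theta_j\rangle|\le10\sqrt{d\log d}$ for all $j$. Let $\bar z$ be the grid point nearest to $z$, and define
$$f(z)=\begin{cases}P\bar z+\alpha\,(W\bar z+c_{j(\bar z)})&\text{if }\bar z\text{ is accepted,}\\0&\text{otherwise.}\end{cases}$$

**Lemma C.1.** *With probability $1-o(1)$, $f$ is $(k,r)$-accurate.*

*Proof.* With probability $1-o(1)$ we have $\|W\|\le2$, $\max_j|\theta_j|\le\sqrt d$ and $\sum_jc_jc_j^\top\preceq2d^3I$. Each grid cell has Gaussian mass at most $d^{-d/2}$. So by Chebyshev's inequality, with probability $1-o(1)$ every label has Gaussian mass at most $2d^{-3}$.

On these events, the rejected inputs have Gaussian mass $o(1)$. By Hölder's inequality they contribute $o(1)$ to the error in any direction. The terms $P(\bar z-z)$, $\alpha W\bar z$ and $\alpha c_{j(\bar z)}$ have $L^2$ norm at most $\alpha$, $3\alpha$ and $2\alpha$ in any direction. The total is less than $r$. ∎

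### C.2 Two reductions

Consider an algorithm with at most $q$ evaluations, where $\max(k,d^{1/5})\le q\le d/10$.

**An ideal oracle.** We may assume that the algorithm rounds its own queries and never repeats one. Its accepted queries then receive distinct labels, except with probability $q^2/d^3=o(1)$. The $c_j$ are exchangeable, and acceptance is symmetric in them.

So, up to $o(1)$ in total variation, we may replace $f$ by an oracle that answers the $i$-th accepted query $y$ with $Py+\alpha(Wy+c_i)$. It answers rejected queries with $0$. We allow this oracle to be queried anywhere in $\mathbb R^d$.

**Queries in a span.** We may further assume that the algorithm draws a $d\times q$ standard Gaussian matrix $Z$, and that each query lies in the span of the columns of $Z$ and the answers from earlier rounds.

To see this, note that the law of the ideal oracle is invariant under the orthogonal group. Given a transcript, it remains invariant under the orthogonal maps that fix all vectors of the transcript.

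Simulate the original algorithm in a moving frame $O$: forward a query $y$ as $Oy$, and hand back $O^\top$ times the answer. Before each round, let $\mathcal H$ be the span of the simulated transcript. Change $O$ on $\mathcal H^\perp$ only, so that the new queries are sent into the span of $O\mathcal H$ and equally many unused columns of $Z$. This is almost surely possible, since $2q<d$.

By conditional invariance, the change preserves the joint law of the simulated transcript and the oracle as seen in the frame. The output law is therefore unchanged, for every $k$. The span property follows by induction.

Finally, add queries $y=0$ until exactly $q$ have been accepted. Let $Y$ be the $d\times q$ matrix of accepted queries, and put $G=[g_1,\dots,g_q]$ and $\Theta=[\theta_1,\dots,\theta_q]$. The answers are the columns of $X+\alpha\Theta$, and
$$X=PY+\alpha(WY+G),\qquad Y=(X+\alpha\Theta)M+ZL\tag{5}$$
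for some random $q\times q$ matrices $M$ and $L$. The matrix $M$ records how answers are fed back. For an algorithm with $R$ rounds, $M^R=0$.

### C.3 The likelihood of a transcript

Condition on $V$, on all the watermarks, and on the randomness of the algorithm. Their joint law does not depend on $k$. The transcript is now determined by $X$, and each column of $Y$ is a function of the earlier columns of $X$. Put
$$D=\alpha(I+Y^\top Y/d)^{1/2},\qquad\tilde X=XD^{-1},\qquad\tilde Y=YD^{-1}.$$

Given $P$ and $W$, the density of $X$ on $V^q$ is proportional to $\exp(-\|X-PY-\alpha WY\|_F^2/2\alpha^2)$. For fixed $X$, the matrix $Y$ is fixed too. So integrating over $W$ gives a constant times $\det(D)^{-n}\exp(-\frac12\|\tilde X-P\tilde Y\|_F^2)$.

Hence the density of $X$ under dimension $k$ is
$$p_k=p_0\,\Psi_k(B),\qquad\Psi_k(B)=\mathbb E_P\,e^{\operatorname{tr}(BP)}.\tag{6}$$
Here $P$ is a uniform projection of rank $k$ on $V$, $p_0$ is the density when $P=0$, and $B$ is the symmetric operator on $V$ with
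$$2v^\top Bv=|\tilde X^\top v|^2-|\tilde X^\top v-\tilde Y^\top v|^2 .\tag{7}$$

We will compare three consecutive dimensions. This reduces the problem to a deterministic statement about $B$, in which adaptivity plays no role.

**Lemma C.2.** *Let $B$ be a symmetric operator on $\mathbb R^n$ with at most $m<k$ eigenvalues above some $b\ge0$. Suppose $\Delta=n-2k-\operatorname{rank}B-2b>0$. Then*
$$\Psi_{k-1}(B)\,\Psi_{k+1}(B)\ge\Big(1-\frac{2m}k-\frac1\Delta-\frac{4\|B\|_*}{\Delta^2}\Big)\Psi_k(B)^2 .$$

*Proof.* By Cauchy–Schwarz, an inequality $a_{k-1}a_{k+1}\ge\lambda a_k^2$ between positive numbers is preserved under mixtures. Also, compressing $B$ to a subspace increases neither its rank nor its nuclear norm.

*Step 1: removing large eigenvalues.* Suppose $m\ge1$, and let $e$ be a top unit eigenvector of $B$. For a uniform projection $P$ of rank $j$, write
$$Pe=\beta e+\sqrt{\beta(1-\beta)}\,e'.$$
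Then $\beta$ has the $\mathrm{Beta}(\frac j2,\frac{n-j}2)$ density $\varphi_j$, and $e'$ is an independent uniform unit vector in $e^\perp$. These determine $P$ on $\operatorname{span}(e,e')$. On the orthogonal complement, $P$ is a uniform projection of rank $j-1$.

So $\Psi_j(B)$ is a mixture of the numbers $\varphi_j(\beta)\Psi_{j-1}(B')$, with weights that do not depend on $j$. Here $B'$ is the compression of $B$ to that complement, and it has at most $m-1$ eigenvalues above $b$. The inequality $\Gamma(x+\frac12)^2\le x\,\Gamma(x)^2$ for the Gamma function gives
$$\varphi_{k-1}\varphi_{k+1}\ge\Big(1-\frac1k\Big)\Big(1-\frac1{n-k}\Big)\varphi_k^2 .$$
Perform this step $m$ times. The factors telescope to $(1-\frac mk)(1-\frac m{n-k})\ge1-\frac{2m}k$.

*Step 2: reducing to ranks $0,1,2$.* The three ranks are now $k-m-1$, $k-m$ and $k-m+1$. Generate each projection by first choosing a uniform subspace of dimension $k-m-1$, and then $0$, $1$ or $2$ further directions. This is another mixture.

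It therefore suffices to prove
$$\Psi_2(B')\ge\big(1-1/\Delta-4\|B\|_*/\Delta^2\big)\Psi_1(B')^2$$
for every compression $B'\preceq bI$ of $B$ to a space of dimension at least $n-2k+2$.

*Step 3: ranks $0,1,2$.* Let $u,v$ be independent unit vectors with density proportional to $e^{u^\top B'u}$. In an eigenbasis of $B'$, with eigenvalues $b_i$, the matrix $\Sigma=\mathbb Euu^\top$ is diagonal. Integration by parts along rotations of the $(i,j)$ plane gives
$$\mathbb E[u_i^2-u_j^2]=2(b_i-b_j)\,\mathbb E[u_i^2u_j^2].$$
Sum over the indices $j$ with $b_j=0$. There are at least $\Delta+2b$ of them, so $(\Delta+2b)\,\mathbb Eu_i^2\le1+2b\,\mathbb Eu_i^2$. Hence $\Sigma\preceq I/\Delta$.

Two independent uniform vectors span a uniform plane. So $\Psi_2/\Psi_1^2=\mathbb Ee^\phi$, where $\phi$ is the trace of $B'$ on $\operatorname{span}(u,v)$ minus $u^\top B'u+v^\top B'v$. With $s=\langle u,v\rangle$,
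$$(1-s^2)\phi=s^2(u^\top B'u+v^\top B'v)-2s\,u^\top B'v .$$
We have $\mathbb Es^2=\operatorname{tr}\Sigma^2\le1/\Delta$. Both $|\mathbb E\,s^2u^\top B'u|$ and $|\mathbb E\,s\,u^\top B'v|$ are at most $\|B\|_*/\Delta^2$. The claim now follows from $e^\phi\ge(1-s^2)(1+\phi)$. ∎

### C.4 Watermarks limit the feedback

Put $\varepsilon=\sqrt{q/d}$, and assume it is below a small constant.

Let $E=[e_1,\dots,e_q]$ be obtained from $Y$ by Gram–Schmidt. When a column is dependent, choose a new orthogonal direction by a fixed rule. Given everything except $W$, each $e_i$ is a function of $We_1,\dots,We_{i-1}$. So, under this conditioning, the columns of $\Omega=\sqrt d\,WE$ are independent standard Gaussians in $V$.

Let $F=[\Omega,G,\Theta,Z]$. Apply the Gaussian singular value bound in $V$, in $V^\perp$ and in the range of $P$. With probability $1-O(e^{-q})$,
$$\|PF\|\lesssim\varepsilon\sqrt d,\qquad\big\|F^\top F-\operatorname{diag}\big(nI,nI,(d-n)I,dI\big)\big\|\lesssim\varepsilon d .\tag{8}$$
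The rest of this subsection is deterministic and assumes (8).

Put $\Gamma=\alpha(WY+G)D^{-1}$, so that $\tilde X=P\tilde Y+\Gamma$. Then
$$\Gamma=[\Omega,G]\,U,\qquad U=\alpha\begin{bmatrix}E^\top Y/\sqrt d\\ I\end{bmatrix}D^{-1},\qquad U^\top U=I.$$
Hence $\Gamma^\top\Gamma=nI+O(\varepsilon d)$. Also $\|\tilde Y\|\le\sqrt d/\alpha$. By (7), $B$ has rank at most $2q$ and $\|B\|_*\lesssim qd$.

With $N=DMD^{-1}$ and $\tilde L=LD^{-1}$, equation (5) becomes
$$\tilde Y=(P\tilde Y+\Gamma)N+\alpha\Theta D^{-1}N+Z\tilde L.\tag{9}$$

**Lemma C.3.** *We have $\|N\|,\|\tilde L\|\lesssim1$ and $\|M\|_F\lesssim q\sqrt{\log d/d}$.*

*Proof.* By (9), for every $x$,
$$(I-P)\tilde Yx=(I-P)F\,(UNx,\ \alpha D^{-1}Nx,\ \tilde Lx).$$
By (8), the least singular value of $(I-P)F$ is $\gtrsim\sqrt d$. So $|Nx|+|\tilde Lx|\lesssim|\tilde Yx|/\sqrt d$. This proves the first claim. It also gives $\|L\|_F\lesssim\|Y\|_F/\sqrt d\le2\sqrt q$.

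Since $\Theta^\top X=0$, equation (5) gives $\alpha\Theta^\top\Theta M=\Theta^\top Y-\Theta^\top ZL$. All columns of $Y$ are accepted, so $\|\Theta^\top Y\|_F\le10q\sqrt{d\log d}$. By (8), $\|\Theta^\top ZL\|_F\lesssim q\sqrt d$ and $\Theta^\top\Theta\succeq(d/4)I$. The second claim follows. ∎

**Lemma C.4.** *There are constants $c_1,c_2\in(0,1/4)$ with the following property. Suppose $\tau\ge1$, $\tau^3\varepsilon\le c_1$, and $I-N$ has at most $m$ singular values below $1/\tau$. Then $2B$ has at most $2m$ eigenvalues above $n-c_2d/\tau^2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors. Then $I-\Pi=(I-N)T$ for some $T$ with $\|T\|\le\tau$. Applying $P$ to (9) gives $P\tilde Y(I-N)=P\Gamma N+PZ\tilde L$. So by (8),
$$\|P\tilde Y(I-\Pi)\|\lesssim\tau\varepsilon\sqrt d .$$
Applying $\Gamma^\top$ to (9) gives $\Gamma^\top\tilde Y=nN+O(\varepsilon d)$.

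Let $v\in V$ be a unit vector with $\Pi\tilde Y^\top Pv=0$ and $\Pi\Gamma^\top v=0$. These are at most $2m$ linear conditions. Put
$$a=\Gamma^\top v,\qquad e=v-\Gamma a/n,\qquad w=a-\tilde Y^\top v .$$
Then $\tilde X^\top v=a+O(\tau\varepsilon\sqrt d)$ and $n=|a|^2+n|e|^2+O(\varepsilon d)$. So (7) gives
$$2v^\top Bv=n-\big(n|e|^2+|w|^2\big)+O(\tau\varepsilon d).\tag{10}$$

On the other hand, $w=(I-N)^\top a-\tilde Y^\top e+O(\varepsilon\sqrt d)$. Since $\Pi a=0$, we have $a=T^\top(I-N)^\top a$. Hence $|a|\lesssim\tau(|w|+\sqrt d\,|e|+\varepsilon\sqrt d)$, and so
$$n\lesssim\tau^2\big(n|e|^2+|w|^2\big)+(\tau^2\varepsilon^2+\varepsilon)d .$$
For $c_1$ small, this forces $n|e|^2+|w|^2\gtrsim d/\tau^2$, which dominates the error term in (10). The min–max principle finishes the proof. ∎

### C.5 Proof of the theorem

Let $\mathbb P_k$ be the joint law, under dimension $k$, of $X$ and the variables conditioned on in Section C.3. Suppose that, for deterministic $\tau$ and $m$, the hypotheses of Lemma C.4 hold whenever (8) does. We claim that, after decreasing $c_1$ if necessary,
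$$\mathrm{TV}(\mathbb P_k,\mathbb P_{k+1})^2\lesssim\frac mk+\frac{\tau^4q}d .\tag{11}$$

We may assume $2m<k$. On the event (8), Lemma C.2 applies with $2m$ large eigenvalues and $\Delta\ge c_2d/\tau^2-4q\gtrsim d/\tau^2$. By (6), there is $\eta\lesssim m/k+\tau^4q/d$ such that
$$\tfrac12(p_{k-1}+p_{k+1})\ge\sqrt{p_{k-1}p_{k+1}}\ge(1-\eta)\,p_k$$
on a set of $\mathbb P_k$-probability at least $1-\eta$.

It follows that $\mathbb P_{k-1}$ and $\mathbb P_{k+1}$ have Hellinger affinity at least $1-2\eta$, so they are within $2\sqrt\eta$ in total variation. It also follows that $\mathbb P_k$ is within $2\eta$ of their average. The triangle inequality proves (11).

By Lemma C.1, an algorithm that distinguishes two dimensions makes the corresponding laws at least $1/3-o(1)$ apart in total variation. It remains to choose $\tau$ and $m$.

**Parts (a) and (b).** Let $\delta$ be a small constant. Remove the singular values of $M$ above $\delta$, and call the result $M_0$. Then $\|M_0\|\le\delta$ and $\operatorname{rank}(M-M_0)\le\lfloor\|M\|_F^2/\delta^2\rfloor$.

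Take $j=\lceil\log(2d)/\log(1/\delta)\rceil$. The condition number of $D$ is at most $\sqrt{1+4q}\le d$, so $\|DM_0^jD^{-1}\|\le1/2$. The matrix $N^j$ differs from $DM_0^jD^{-1}$ by a matrix of rank at most $j\operatorname{rank}(M-M_0)$. For $x$ in the kernel of this difference, and a constant $C\ge1+\|N\|$ independent of $\delta$,
$$\tfrac12|x|\le|(I-N^j)x|\le\Big\|\sum_{i<j}N^i\Big\|\,|(I-N)x|\le C^j\,|(I-N)x| .$$
Fix $\delta$ so small that $2C^j\le d^{1/200}$ for large $d$. By Lemma C.3, we may then take
$$\tau=d^{1/200},\qquad m=j\,\big\lfloor C'q^2\log d/d\big\rfloor$$
for a constant $C'$. The condition $\tau^3\varepsilon\le c_1$ holds whenever $q\le d^{0.95}$.

For (a), take $q=\lfloor c\sqrt{d/\log d}\rfloor$, with $c$ so small that $m=0$. By (11), consecutive dimensions up to $d^{1/5}$ are $O(d^{-0.24})$ apart. Summing gives $\mathrm{TV}(\mathbb P_1,\mathbb P_{k'})=O(d^{-0.04})$.

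For (b), take $q=\lfloor c\sqrt{kd}/\log d\rfloor$. For large $d$ it lies between $\max(k,d^{1/5})$ and $d^{0.95}$. Then $m\lesssim c^2k$ and $\tau^4q/d=o(1)$. So (11) gives $\mathrm{TV}(\mathbb P_k,\mathbb P_{k+1})\le1/4$ when $c$ is small.

**Part (c).** If $c^Rd<1$, there is nothing to prove. Otherwise take $q=\lceil c^{R/2}d\rceil$, which is at least $\max(c^Rd,\sqrt d)$. Since $N^R=0$, we have $\|(I-N)^{-1}\|\le C^R$. So we may take $m=0$ and $\tau=C^R$. Then
$$\tau^3\varepsilon\le2\,(C^3c^{1/4})^R,\qquad\tau^4q/d\le2\,(C^4c^{1/2})^R .$$
Both are small, uniformly in $R\ge1$, when $c$ is small. Hence (11) gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/4$. ∎
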